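\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ass}{Assumptions}

\begin{document}

\title{Order Selection by Space Alternating Penalized EM: Global Convergence for Univariate Normal Location Mixtures and an Obstruction for Mixtures of Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized EM algorithms for finite mixtures often multiply the penalty of each component by its mixing proportion, and such penalties have been seen to remove components. We ask whether they can find the number of components.

For univariate normal mixtures with known common variance and bounded means, we construct a penalty that does. At a penalty level of order $n^{-1/2}$, with high probability, no stationary point has more components than the truth, whatever their number and separation, and the global maximizer attains the minimax rate. For a fixed true mixture and a slightly larger level, with probability tending to one, this maximizer has exactly the true order. Space alternating EM, run on the sample with at least that many components, then converges to it from almost every starting point.

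For mixtures of regressions with $d\geq2$ bounded nondegenerate covariates, no deterministic penalty of this form, smooth or not, has the same uniform guarantees. If the maximizer has a nearly parametric Hellinger rate, uniformly over mixtures of a certain bounded order, then it fits at least $(d+2)(d+3)/6$ components to some mixtures of $d+1$ slowly merging regressions.
\end{abstract}

\section{Introduction}

Finite mixtures are usually fitted by the EM algorithm of Dempster, Laird and Rudin (1977), or by space alternating variants such as that of Fessler and Hero (1994). For variable selection in mixtures of regressions, Khalili and Chen (2007) proposed a penalty of the form $\sum_j\pi_jp_n(b_j)$, where $\pi_j$ and $b_j$ are the proportion and the parameter of component $j$. We call such a penalty \emph{weighted}. Chr\'etien, Hero and Perdry (2009) maximized this criterion by a space alternating Kullback proximal method, and established a weak Karush-Kuhn-Tucker condition at its cluster points. In their experiment, the exact iteration drove one proportion to zero. This suggests starting with too many components and letting the algorithm discard the superfluous ones.

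Established methods for choosing the order either compare maximized likelihoods, as in Keribin (2000), or fuse components by nonconvex penalties, as in Chen and Khalili (2008) and Manole and Khalili (2021). Their theory concerns maximizers that EM is not known to reach; see the discussion in Gassiat and Naulet (2026). The nonparametric likelihood of Lindsay (1983) is concave. On the line its maximizer has $O(\log n)$ atoms (Polyanskiy and Wu (2020)), and Han, Shen and Wu (2026) obtained an $O_P(1)$ bound for finite true mixtures. Neither bound identifies the order. The minimax rate of Heinrich and Kahn (2018) is attained by the moment method of Wu and Yang (2020), which takes the order as an input.

Two lines of work are closest to ours. Balanov and Bendory (2026) proved global convergence of unpenalized \emph{population} EM for univariate normal mixtures. In super-resolution, Schiebinger, Robeva and Recht (2018), Denoyelle, Duval and Peyr\'e (2017) and Duval (2020) studied the recovery of close positive spikes by convex programs, in part through Chebyshev systems. The support stability results there require noise that is small relative to the separation. See also Poon and Peyr\'e (2019) for clusters in several dimensions, and De Castro {\em et al.} (2021) for separated mixtures.

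This paper shows that the answer depends on the dimension. For univariate normal mixtures with known variance and bounded means, one explicit weighted penalty has three properties.
\begin{itemize}
\item If its level is small but exceeds a fixed multiple of the sampling error, \emph{no stationary point} overestimates the order. The multiple does not depend on the order, the proportions or the separation (Theorem \ref{sparse}).
\item At the same level, for true means away from the ends of the parameter interval, the maximizer attains the minimax rate. It finds the exact order down to the detection limit, up to a constant (Theorem \ref{rate}).
\item For a fixed true mixture, a large sample and a suitable level, space alternating EM with enough components converges to this maximizer from almost every starting point (Theorem \ref{global}).
\end{itemize}
With two or more nondegenerate covariates, \emph{no} deterministic weighted penalty can have both of the first two properties (Theorem \ref{nogo}). Accuracy forces the maximizer to follow the noise in all moments up to order three, and this takes too many components.

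Section 2 describes the criterion and the algorithm. Section 3 contains the three positive results, and Section 4 treats mixtures of regressions, including the SCAD penalty. Facts about zeros are collected in the Appendix.

\section{Weighted penalties and the EM algorithm}

Let $\{f_b\}$ be a family of densities indexed by a compact set $\Theta$. For a probability measure $G$ on $\Theta$, let $f_G=\int f_b\,dG(b)$, with law $P_G$. Let $P_n$ be the empirical measure of the sample. With a weighted penalty, the normalized criterion depends only on $G=\sum_j\pi_j\delta_{b_j}$:
\begin{equation}\label{crit}
L(G)=P_n\log f_G-\int p_n\,dG .
\end{equation}
It is concave in $G$, whatever $p_n$ is. A \emph{maximizer} will mean a maximizer over all probability measures on $\Theta$. When $\int p_n\,dG<\infty$, set
$$
D_G(b)=P_n\frac{f_b}{f_G},\qquad c_G=1-\int p_n\,dG,\qquad T_G=D_G-p_n-c_G .
$$
As in Lindsay (1983), $T_G(b)$ is the derivative of $L$ at $G$ towards $\delta_b$, and $\int T_G\,dG=0$. Hence $G$ is a maximizer if and only if
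\begin{equation}\label{kkt}
T_G\leq0\ \text{ on }\Theta,\qquad T_G=0\quad G\text{-almost everywhere}.
\end{equation}

\subsection{The space alternating penalized EM method}

Until Section 4, $f_b=\varphi(\cdot-b)$ with $\varphi$ the standard normal density, $\Theta=[-B,B]$, and $p_n=\lambda p$, where $\lambda>0$ and
\begin{equation}\label{pen}
p(b)=\frac{B^2}{B^2-b^2}=\int e^{ab}\mu(da),\qquad \mu(da)=\frac B2e^{-B|a|}\,da .
\end{equation}

\begin{definition}\label{alg}
Start from $m$ positive proportions $\pi_j$ and means $b_j\in(-B,B)$. A sweep consists of the following two steps, in each of which $G$ is the current mixing measure.

(i) Replace each $b_j$ by $\Phi_G(b_j)$, where
\begin{equation}\label{loc}
\Phi_G(b)={\rm argmax}_{|a|<B}\Big\{D_G'(b)(a-b)-\tfrac12D_G(b)(a-b)^2-\lambda p(a)\Big\}.
\end{equation}

(ii) Replace each $\pi_j$ by $\pi_jD_G(b_j)/(\omega+\lambda p(b_j))$, where $\omega$ is the unique number for which the new proportions are positive and sum to one.

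The mixing measure after $t$ sweeps is written $G^t=\sum_j\pi_j^t\delta_{b_j^t}$.
\end{definition}

Each step is an E-step followed by exact maximization of the penalized $Q$-function over one block. This is the iteration of Chr\'etien, Hero and Perdry (2009) with two blocks and relaxation parameter one.

\begin{definition}
A measure $G$ with finite support in $(-B,B)$ is stationary if $T_G=T_G'=0$ at each of its atoms.
\end{definition}

These are the first order conditions for the components of positive proportion. No sign is imposed on the multipliers of vanishing proportions. A maximizer exists by upper semicontinuity. It is stationary by (\ref{kkt}), since $T_G$ is analytic and tends to $-\infty$ at $\pm B$.

\subsection{Notations and assumptions}

We write $h^2(G,H)=\int(\sqrt{f_G}-\sqrt{f_H})^2$, and $W_1$ for the Wasserstein distance. Mixing measures converge in the weak sense. Unless stated otherwise, $C$ is a positive constant that depends only on $B$ and may change from line to line.

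Given a reference measure $G_0$, let $F_n$ and $F_0$ be the distribution functions of $P_n$ and $P_{G_0}$, and put
$$
\Delta_n=\int e^{10B|y|}\,|F_n(y)-F_0(y)|\,dy .
$$
Integration by parts gives, for smooth $g$,
\begin{equation}\label{ibp}
|P_ng-P_{G_0}g|\leq\Delta_n\sup_y e^{-10B|y|}|g'(y)| .
\end{equation}

\begin{ass}\label{a1}
{\rm (i) $G_0$ has $K$ atoms $\theta_1,\ldots,\theta_K$ in $[-B,B]$.\\
(ii) $C_1\Delta_n<\lambda\leq\lambda_0$. The constants $\lambda_0\leq1\leq C_1$ depend only on $B$. They are fixed in Lemma \ref{bounds} and in the proof of Theorem \ref{sparse}.}
\end{ass}

These assumptions are deterministic, so $G_0$ need only approximate the data. For an independent sample from $f_{G_0}$,
$$
{\sf E}\Delta_n\leq n^{-1/2}\int e^{10B|y|}\sqrt{F_0(1-F_0)}\,dy\leq Cn^{-1/2}.
$$
Therefore, uniformly in $K$ and $G_0$,
\begin{equation}\label{prob}
{\sf P}(C_1\Delta_n\geq\lambda)\leq\frac{C}{\lambda\sqrt n}.
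\end{equation}

\section{Asymptotic properties of the penalized iterations}

\subsection{Basic properties of the algorithm}

\begin{lemma}\label{bounds}
There is $\lambda_0\in(0,1]$, depending only on $B$, such that the following holds when $\Delta_n\leq1$ and $\lambda\leq\lambda_0$. For all $G$, we have $C^{-1}\leq D_G\leq C$ on $\Theta$. One compact interval $J\subset(-B,B)$ contains all critical points of all $T_G$ and all values of all $\Phi_G$, and
$$
\lambda p\leq C\sqrt\lambda\leq1/2\quad\text{on }J .
$$
In particular, $c_G\geq1/2$ for stationary $G$.
\end{lemma}
{\bf Proof}. We have $|\log(f_b/f_G)(y)|\leq2B|y|+B^2/2$, and $P_n\cosh(10By)\leq C$ by (\ref{ibp}). This bounds $D_G$ and $|D_G'|$ from above and, by Jensen's inequality, $D_G$ from below. At a critical point of $T_G$ we have $\lambda p'=D_G'$, while
\begin{equation}\label{foc}
\lambda p'(\Phi_G(b))=D_G'(b)-D_G(b)(\Phi_G(b)-b).
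\end{equation}
So we may take $J=\{\lambda|p'|\leq C\}$. Finally, $p\leq4/3$ for $|b|\leq B/2$, and $p^2\leq B|p'|$ otherwise. \hfill$\Box$

\begin{lemma}\label{cluster}
Under Assumptions \ref{a1}, $W_1(G^{t+1},G^t)\to0$. The cluster points of $(G^t)$ form a compact connected set of stationary measures. Moreover,
\begin{equation}\label{growth}
\frac{\pi_j^{t+1}}{\pi_j^t}-1=\frac{T_{G^{t+1}}(b_j^{t+1})+o(1)}{\omega_j^t}\qquad\text{with }\ \tfrac12\leq\omega_j^t\leq\tfrac32 .
\end{equation}
\end{lemma}
{\bf Proof}. After the first step all means lie in $J$. In step (ii), the identity $\int D_G\,dG=1$ gives $\omega=c_{G^{t+1}}$. Hence the denominators $\omega_j^t=\omega+\lambda p(b_j^{t+1})$ lie in $[1/2,3/2]$, and the ratios $x_j=\pi_j^{t+1}/\pi_j^t$ lie in $[C^{-1},C]$.

At each step, $L$ increases at least as much as the penalized $Q$-function. By strong concavity in (\ref{loc}), step (i) gains at least $C^{-1}\sum_j\pi_j^t(b_j^{t+1}-b_j^t)^2$. Step (ii) gains at least
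$$
\sum_j\pi_j^tD_G(b_j^{t+1})\big(\log x_j-1+1/x_j\big)\geq C^{-1}\sum_j\pi_j^t(x_j-1)^2 .
$$
As $L$ is bounded above, both sums tend to zero. So each step moves the mixing measure by $o(1)$ in $W_1$, which gives connectedness and (\ref{growth}). Along a convergent subsequence of parameters on which $\pi_j^t$ has a positive limit, $b_j^{t+1}-b_j^t\to0$ and $x_j\to1$. Stationarity then follows from (\ref{foc}) and (\ref{growth}). \hfill$\Box$

\subsection{Properties of cluster points}

\begin{theorem}\label{sparse}
Under Assumptions \ref{a1}, every stationary measure has at most $K$ atoms. This applies to every maximizer, and to every cluster point of the algorithm, for any $m$ and any starting point.
\end{theorem}
{\bf Proof}. Suppose that a stationary $G$ has $K+1$ distinct atoms $b_0,\ldots,b_K$, and possibly others. We construct a score $s$ with mean zero under $P_{G_0}$, and show that stationarity forces its empirical mean to be too large.

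A. {\em The score.} Consider the spaces
$$
\mathcal E={\rm span}\{e^{b_0y},\ e^{b_jy},\ ye^{b_jy}:1\leq j\leq K\},\qquad
\mathcal V={\rm span}\{e^{\theta_ky},\ ye^{\theta_ky}:1\leq k\leq K\},
$$
of dimensions $2K+1$ and $2K$. There is a nonzero $E\in\mathcal E$ such that $s=E\varphi/f_G$ satisfies
\begin{equation}\label{orth}
\int sV\varphi=0\qquad\text{for all }V\in\mathcal V .
\end{equation}
Thus $\psi=s*\varphi$ and $\psi'$ vanish at every $\theta_k$, and $P_{G_0}s=0$.

By Proposition \ref{zeros}(i), $s$ has at least $2K$ sign changes. By part (ii), it has exactly $2K$ zeros $z_1,\ldots,z_{2K}$, all simple. By part (i) again, the $\theta_k$ are the only zeros of $\psi$ and are exactly double, so $\psi$ does not change sign. The logarithmic derivative of $\varphi/f_G$ lies in $[-B,B]$. By Lemma \ref{factor} we can therefore normalize $s$ so that
$$
s=Qw,\qquad Q(y)=\prod_{i=1}^{2K}(y-z_i),\qquad w>0,\quad w(0)=1,\quad|w'/w|\leq2B .
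$$

B. {\em The zeros satisfy $|z_i|\leq Z:=24B+4\sqrt{2K}$.} Let $R=Q/(y-z_i)$. By Lemma \ref{factor}, $\mathcal V$ contains a function $R\tilde w$ with $\tilde w(0)=1$ and $|\tilde w'/\tilde w|\leq B$. Let $W=w\tilde w$, and let $\rho$ be the probability measure with density proportional to $R^2\varphi$. By (\ref{orth}),
$$
z_i=\frac{\int yW\,d\rho}{\int W\,d\rho},\qquad e^{-3B|y|}\leq W(y)\leq e^{3B|y|}.
$$
The Hermite recurrence shows that multiplication by $y$, on polynomials of degree at most $k$, has norm at most $2\sqrt{k+1}$ in $L^2(\varphi)$. Hence
$$
\int y^{2j}d\rho\leq4^j(2K)(2K+1)\cdots(2K+j-1),
$$
and summing the exponential series gives $\int e^{y^2/8}d\rho\leq4^K$. By Jensen's inequality, $\int Wd\rho\geq e^{-6B\sqrt{2K}}$. Using it again, together with $3B|y|\leq y^2/16+36B^2$, we obtain
$$
e^{z_i^2/16}\leq\frac{\int e^{y^2/16}W\,d\rho}{\int W\,d\rho}\leq4^Ke^{36B^2+6B\sqrt{2K}}\leq e^{Z^2/16}.
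$$

C. {\em A lower bound for $\psi$.} Let $\theta\geq Z+2B+1$ and $u>0$. We have $|Q(Z-u)|\leq Q(Z+u)$ and $w(Z-u)\leq e^{4Bu}w(Z+u)$. Consequently
$$
|s(Z-u)|\varphi(Z-u-\theta)\leq e^{-2u}s(Z+u)\varphi(Z+u-\theta).
$$
In the integral defining $\psi(\theta)$, pair the points $Z\pm u$ and keep only the pairs with $Z+u\in[\theta,\theta+1]$. This yields
\begin{equation}\label{low}
\psi(\theta)\geq C^{-1}(\theta-Z)^{2K}e^{-2B\theta}.
\end{equation}
In view of part A, $\psi\geq0$ on the whole line.

D. {\em Use of stationarity.} Let $q(y)=\int e^{ay-a^2/2}\mu(da)$. For $|b|<B$,
$$
qf_b=\int f_{b+a}\,e^{ab}\mu(da),\qquad\int qf_b=p(b).
$$
Stationarity says that $P_n(v/f_G)=\int(c_G+\lambda q)v$ when $v$ is $f_b$ or $\partial_bf_b$ at an atom of $G$. The function $sf_G=E\varphi$ is a linear combination of these. Also $q|E|\varphi$ is integrable, because $q\varphi=\mu*\varphi\leq Ce^{-B|y|}$ and $|b_j|<B$. By Fubini's theorem,
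\begin{equation}\label{key}
P_ns=c_G\int\psi\,dG+\lambda\iint\psi(b+a)e^{ab}\mu(da)\,dG(b).
\end{equation}
Here $c_G>0$ and $\psi\geq0$. For $\theta=b+a\geq B$ we have $ab-B|a|\geq-2B(\theta+B)$. So (\ref{low}) gives
$$
P_ns\geq\frac\lambda C\,e^{-4BZ}\int_{2B+1}^\infty u^{2K}e^{-4Bu}du\geq\frac\lambda C\,e^{-4BZ}\frac{(2K)!}{(4B)^{2K}} .
$$
On the other hand,
$$
|s'(y)|\leq(2K+2B)(|y|+Z)^{2K}e^{2B|y|}\leq(2K+2B)\frac{(2K)!}{(8B)^{2K}}e^{8BZ}e^{10B|y|}.
$$
Since $P_{G_0}s=0$, inequality (\ref{ibp}) now implies
$$
\lambda\leq C(K+B)\,4^{-K}e^{12BZ}\Delta_n .
$$
As $Z$ grows like $\sqrt K$, the coefficient of $\Delta_n$ is bounded over $K\geq1$. Taking for $C_1\geq1$ an upper bound contradicts Assumption \ref{a1}(ii). \hfill$\Box$

\medskip
By (\ref{prob}), the order of any cluster point is a lower confidence bound for $K$, in the sense of Donoho (1988). The next result shows that this protection costs only a constant factor in accuracy.

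\begin{theorem}\label{rate}
Let Assumptions \ref{a1} hold with all $|\theta_k|\leq M<B$. There is $C_2=C_2(B,M,K)$ such that every maximizer $\hat G$ satisfies
$$
h(\hat G,G_0)\leq C_2\lambda,\qquad W_1(\hat G,G_0)\leq C_2\lambda^{1/(2K-1)} .
$$
If $h(H,G_0)>C_2\lambda$ for every $H$ with fewer than $K$ atoms, then $\hat G$ has exactly $K$ atoms.
\end{theorem}
{\bf Proof}. In this proof $C$ may depend on $B$, $M$ and $K$. Let
$$
\tau=\max_{j\leq2K-1}\Big|\int b^j\,d(\hat G-G_0)\Big| .
$$
By Theorem \ref{sparse}, $\hat G-G_0$ has at most $2K$ atoms. Newton interpolation at these points, as in Wu and Yang (2020), gives
\begin{equation}\label{newton}
\Big|\int g\,d(\hat G-G_0)\Big|\leq C\tau\|g\|_{C^{2K-1}[-B,B]} .
\end{equation}
Applying this to $e^{by-b^2/2}$ and $be^{by-b^2/2}$, we find
$$
|(\log f_{\hat G}-\log f_{G_0})'(y)|\leq C\tau(1+|y|)^{2K}e^{2B|y|}.
$$
Applying it to a smooth $\tilde p\leq p$ that equals $p$ on $[-M,M]$, we find $\int p\,d(\hat G-G_0)\geq-C\tau$. Now $L(\hat G)\geq L(G_0)$ and (\ref{ibp}) give
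$$
h^2(\hat G,G_0)\leq P_{G_0}\log\frac{f_{G_0}}{f_{\hat G}}\leq C\tau(\Delta_n+\lambda)\leq C\tau\lambda .
$$
The Hermite polynomials satisfy $\int b^jdG=\int{\rm He}_jf_G$, so $\tau\leq Ch(\hat G,G_0)$ by the Cauchy-Schwarz inequality. Hence $h(\hat G,G_0)$ and $\tau$ are at most $C\lambda$.

By the moment comparison theorem of Wu and Yang (2020, Section 3), two measures on $[-B,B]$ with at most $K$ atoms, whose first $2K-1$ moments differ by at most $\tau$, are within $C\tau^{1/(2K-1)}$ in $W_1$. This gives the second bound. The last assertion follows from the first bound and Theorem \ref{sparse}. \hfill$\Box$

\begin{rem}
Take $\lambda=A/\sqrt n\leq\lambda_0$, a choice that does not involve $K$. By (\ref{prob}), both theorems hold with probability at least $1-C/A$. The resulting rate $n^{-1/(4K-2)}$ is minimax (Heinrich and Kahn (2018)). The condition for exact order is optimal up to a constant, since no test separates two densities at Hellinger distance $o(n^{-1/2})$.
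\end{rem}

\subsection{Global convergence}

We first describe the stationary measures that are not maximizers. The zero count in part B of the next proof is that of Balanov and Bendory (2026, Proposition 3.1), extended to atoms at $\pm B$. Near $G_0$, where the over-specified population likelihood is degenerate, Theorem \ref{sparse} takes its place.

\begin{lemma}\label{land}
Fix $G_0$ with $K$ atoms in $(-B,B)$. There are $\lambda_1,\kappa>0$, depending only on $G_0$ and $B$, such that under Assumptions \ref{a1} with $\lambda\leq\lambda_1$, every stationary $G$ satisfies one of the following.

(a) $G$ is the unique maximizer, and it has $K$ atoms.

(b) $G$ has fewer than $K$ atoms, $T_G''>0$ at each of them, and $T_G\geq\kappa$ at every other critical point of $T_G$.
\end{lemma}
{\bf Proof}. Consider any sequence of samples and levels satisfying Assumptions \ref{a1} with $\lambda\to0$, and corresponding stationary measures $G_i\to G_*$. By compactness, it suffices to find $\kappa>0$ such that (a) or (b) holds for large $i$. By Theorem \ref{sparse}, each $G_i$ has at most $K$ atoms, and so $G_*$ has $r\leq K$ atoms.

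A. Suppose $G_*=G_0$. For large $i$, $G_i$ has exactly $K$ atoms, and its $2K-1$ parameters tend to those of $G_0$. By Theorem \ref{rate}, the same is true of any maximizers. By (\ref{ibp}), $L$ converges in $C^2$ near these parameters to $P_{G_0}\log f_G$. The Hessian of the limit at $G_0$ is minus the Fisher information, which is nonsingular because $\mathcal V$ has dimension $2K$. So $L$ is eventually strictly concave on a fixed ball, where it has at most one critical point. This proves (a).

B. Suppose $G_*\neq G_0$. By (\ref{ibp}), $D_{G_i}-1$ converges in $C^2[-B,B]$ to
$$
T_*=\varphi*\big((f_{G_0}-f_{G_*})/f_{G_*}\big).
$$
At the atoms of $G_i$, Lemma \ref{bounds} gives $D_{G_i}=1+O(\sqrt\lambda)$, and $D_{G_i}'=\lambda p'$. Thus $T_*=0$ at the atoms of $G_*$, $T_*'=0$ at the interior ones, and $\pm T_*'(\pm B)\geq0$ if $\pm B$ is an atom.

Let $e$ be the number of atoms of $G_*$ in $\{-B,B\}$. The measure $G_0-G_*$ has at most $r$ negative masses, and $e$ of them occupy extreme positions. It therefore has at most $2r-e$ sign changes. By Proposition \ref{zeros}(i), used twice, $T_*$ has at most $2r-e$ zeros. Hence its zeros are exactly the atoms of $G_*$, double in the interior and simple at the ends.

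It follows that $T_*$ keeps one sign on $[-B,B]$. This sign is positive, since $\int T_*\,dG_0=\int f_{G_0}^2/f_{G_*}-1>0$. A simple zero at $\pm B$ would then give $\pm T_*'(\pm B)<0$, so $e=0$. Thus $T_*''>0$ at every atom. Moreover, $G_0-G_*$ has $2r$ sign changes and at most $K+r$ atoms, so $r<K$.

Choose disjoint compact intervals in $(-B,B)$, centered at the atoms of $G_*$, on which $T_*''>0$. Choose $\kappa$ so that $T_*\geq2\kappa$ on the rest of $[-B,B]$. For large $i$, $T_{G_i}''>0$ on each interval. Each contains an atom of $G_i$, which is then the only critical point there. Any other critical point lies in $J$, where $T_{G_i}=T_*+o(1)$, so its value is at least $\kappa$. This proves (b). \hfill$\Box$

\begin{theorem}\label{global}
Fix $G_0$ with $K$ atoms in $(-B,B)$. There is $\lambda_1=\lambda_1(G_0,B)>0$ such that, under Assumptions \ref{a1} with $\lambda\leq\lambda_1$, the following statements hold.

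(i) The maximizer $\hat G$ is unique and has exactly $K$ atoms.

(ii) For every $m\geq K$, we have $G^t\to\hat G$ along every run in which the $m$ means remain pairwise distinct.

(iii) The means remain pairwise distinct for Lebesgue almost every starting point.

\noindent In particular, for independent samples from $f_{G_0}$, if $\lambda\to0$ and $\lambda\sqrt n\to\infty$, then (i)--(iii) hold with probability tending to one, simultaneously for all $m\geq K$.
\end{theorem}
{\bf Proof}. The measures with fewer than $K$ atoms form a compact set that does not contain $G_0$. After decreasing $\lambda_1$, (i) follows from Theorem \ref{rate} and Lemma \ref{land}.

To prove (ii), let $\Omega$ be the cluster set of the run. It is connected, and $\hat G$ is isolated among the stationary measures. So if $G^t\not\to\hat G$, every element of $\Omega$ satisfies (b). We exclude this through growth of proportions and repulsion of means, the two mechanisms that Balanov and Bendory (2026) use for population EM.

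\medskip
{\bf Claim}. {\em For each $j$, $b_j^{t+1}-b_j^t\to0$, and at every cluster point $(G,b)$ of $(G^t,b_j^t)$ the point $b$ is an atom of $G$.}

{\bf Proof of the claim}. Put $a_t=T_{G^t}(b_j^t)$ and $d_t=|b_j^{t+1}-b_j^t|$. The sequence $(a_t)$ is bounded. The inequality $e^x\geq1+x$ gives
$$
D_G(a)\geq D_G(b)+D_G'(b)(a-b)-\tfrac12D_G(b)(a-b)^2 .
$$
Also $T_{G^{t+1}}-T_{G^t}\to0$ uniformly on $J$. By strong concavity in (\ref{loc}),
\begin{equation}\label{asc}
a_{t+1}\geq a_t+d_t^2/C-o(1).
\end{equation}
Along a subsequence with $d_t\to0$, every cluster point $(G,b)$ has $T_G'(b)=0$, by (\ref{foc}). By (b), the cluster points of $a_t$ along that subsequence lie in $\{0\}\cup[\kappa,\infty)$.

Let $U$ be a compact interval disjoint from this set, and let $U'$ be a slightly larger one. For large $t$, $d_t$ is bounded below whenever $a_t\in U'$, and then $a_t$ increases by a fixed amount. So the sequence leaves $U'$ upwards. As its downward steps are $o(1)$, it cannot come back to $U$. Thus every such $U$ is visited finitely often. Since downward steps are $o(1)$, either $\liminf a_t\geq\kappa$ or $a_t\to0$.

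In the first case $\pi_j^t$ grows geometrically by (\ref{growth}), which is impossible. So $a_t\to0$, and $d_t\to0$ by (\ref{asc}). Every cluster point therefore has $T_G(b)=T_G'(b)=0$, and (b) shows that $b$ is an atom. \hfill$\Box$

\medskip
Let $g_t=\min_{j\neq l}|b_j^t-b_l^t|>0$. The elements of $\Omega$ have fewer than $m$ atoms, so the claim implies $g_t\to0$. Choose a subsequence on which $g_{t+1}<g_t$, one fixed pair $(j,l)$ attains $g_{t+1}$, and $(G^t,b_j^t)\to(G,b)$. By the claim, $b$ is an atom of $G$ and $b_l^t\to b$. Differentiating (\ref{foc}) at the fixed point $b$ gives
\begin{equation}\label{slope}
\Phi_G'(b)=\frac{D_G(b)+D_G''(b)}{D_G(b)+\lambda p''(b)}=1+\frac{T_G''(b)}{D_G(b)+\lambda p''(b)} ,
\end{equation}
which exceeds one. By continuity and the mean value theorem, eventually $g_{t+1}>|b_j^t-b_l^t|\geq g_t$ on the subsequence. This contradiction proves (ii).

For (iii), the implicit function theorem shows that a sweep is a real analytic map of the connected set of starting points into itself. It suffices to show that no $b_j^t-b_l^t$, $j\neq l$, vanishes identically on this set. Let $\bar b$ maximize $L(\delta_b)$. Any state with all means equal to $\bar b$ is fixed by the sweep. At such a state, the first numerator in (\ref{slope}) equals $P_n(y-\bar b)^2$. This is positive, because the sample is not constant when $\lambda_1$, and hence $\Delta_n$, is small. So for each $t$, means that start distinct and close enough to $\bar b$ stay distinct for $t$ sweeps.

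The last assertion follows from (\ref{prob}). \hfill$\Box$

\section{Application: Order selection in finite mixtures of regression models}

We now turn to the model for which weighted penalties were introduced. Constants in this section may depend on $d$, $\Theta$ and the law of the covariates.

\begin{ass}\label{a2}
{\rm (i) The data are independent copies of $(x,y)$, with $y=x^\top b+\xi$. Here $x\in\mathbb R^d$, $b\sim G$ and $\xi\sim\mathcal N(0,1)$ are independent. The set $\Theta\subset\mathbb R^d$ is compact and has $0$ in its interior.\\
(ii) The vector $x$ is bounded, and no nonzero homogeneous polynomial vanishes at $x$ almost surely.\\
(iii) The functions $p_n:\Theta\to[0,\infty)$ are deterministic and lower semicontinuous, and $\hat G_n$ is a measurable choice of maximizer of (\ref{crit}).}
\end{ass}

Condition (ii) holds if $x$ is bounded and has a density, or consists of an intercept and such a vector. Condition (iii) allows nondifferentiable and nonconvex penalties, with arbitrary dependence on $n$.

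Let $V$ be the set of the $d+1$ vertices of a nondegenerate simplex. Fix a norm on the polynomials of degree at most three.

\begin{lemma}\label{geom}
There are a finite set $S\supset V$ and $\eta>0$ with the following property. Let $R$ have degree at most three, and let $\tau\geq0$. Suppose that $R\geq-\tau$ somewhere within distance $\eta$ of each point of $S$, and that $R\leq\tau$ somewhere within distance $\eta$ of each point of $V$. Then $\|R\|\leq\tau/\eta$.
\end{lemma}
{\bf Proof}. If $R\geq0$ on $\mathbb R^d$, then $R$ has degree at most two, and its zero set is empty or an affine subspace. If in addition $R\leq0$ on $V$, then $R=0$. So every $R$ of norm one is negative somewhere or positive at a vertex. By compactness of the unit sphere, there is a finite $S\supset V$ for which $\max\{\max_S(-R),\max_VR\}$ has a positive lower bound on the sphere. Uniform continuity and homogeneity finish the proof. \hfill$\Box$

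\medskip
Let $N$ be the cardinality of $S$, which depends only on $d$. Consider sequences $r_n\geq n^{-1/2}$ and $\varepsilon_n>0$ such that
\begin{equation}\label{scale}
\sqrt n\,r_n\varepsilon_n\to0,\qquad r_n\varepsilon_n^{-2N}\to0 .
\end{equation}
Such $\varepsilon_n$ exist whenever $r_n=o(n^{-N/(2N+1)})$. When $r_n=n^{-1/2}$, they may tend to zero arbitrarily slowly. Let $G_n$ and $H_n$ be the uniform distributions on $\varepsilon_nV$ and $\varepsilon_nS$.

\begin{theorem}\label{nogo}
Let Assumptions \ref{a2} and (\ref{scale}) hold. Suppose that $h(\hat G_n,G_n)=O_P(r_n)$ when the true measure is $G_n$, and that $h(\hat G_n,H_n)=O_P(r_n)$ when it is $H_n$. Then, under $G_n$, the support of $\hat G_n$ has at least
$$
k_d=\frac{(d+2)(d+3)}6=d+1+\frac{d(d-1)}6
$$
points with probability tending to one. For $d\geq2$ this exceeds the true order $d+1$.
\end{theorem}
{\bf Proof}. Write $\ell_b=\exp(yx^\top b-(x^\top b)^2/2)$ and $\ell_G=\int\ell_b\,dG$. Let ${\sf E}_0$ denote expectation under $b=0$. For a multi-index $\alpha$, put
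$$
e_\alpha=\partial_b^\alpha\ell_b\big|_{b=0}=x^\alpha{\rm He}_{|\alpha|}(y),\qquad
M_\alpha(G)=P_Ge_\alpha=\int{\sf E}\big[x^\alpha(x^\top b)^{|\alpha|}\big]dG(b).
$$
In parts A and B, the true measure $G_*$ is either $G_n$ or $H_n$.

A. {\em Location of the mass.} For each fixed $A$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\big|{\sf E}_0[g(\ell_G-\ell_H)]\big|\leq C_A\,h(G,H)\sup e^{-A|y|}|g| .
\end{equation}
By Assumption \ref{a2}(ii), the moments of $G$ of degree $j$ are linear combinations of the $M_\alpha(G)$ with $|\alpha|=j$. So each moment of $\hat G_n-G_*$ is $O_P(r_n)$. The second moments give $\int|b|\,d\hat G_n=O_P(\varepsilon_n)$.

For $s\in S$, the polynomial
$$
W_s(z)=(\eta^2-|z-s|^2)\prod_{s'\in S\setminus\{s\}}|z-s'|^2
$$
has degree $2N$ and is positive only within distance $\eta$ of $s$. The integral of $W_s(b/\varepsilon_n)$ against $H_n$ is a positive constant. When $G_*=H_n$, its integral against $\hat G_n$ differs from this by $O_P(r_n\varepsilon_n^{-2N})=o_P(1)$. The same argument applies to $V$ and $G_n$. Hence, with probability tending to one, $\hat G_n$ charges the ball of radius $\eta\varepsilon_n$ around every atom of $G_*$.

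B. {\em Derivatives of $D_{\hat G_n}$.} Since ${\sf E}_0\ell_b=1$, for $|\alpha|\geq1$ we have
\begin{equation}\label{dec}
\partial^\alpha D_G(b)=(P_n-P_{G_*})\frac{\partial^\alpha\ell_b}{\ell_G}+{\sf E}_0\Big[\frac{\partial^\alpha\ell_b}{\ell_G}(\ell_{G_*}-\ell_G)\Big].
\end{equation}
Let $\chi$ be a smooth compactly supported function equal to one on the support of $x$. Let $\|g\|_*$ be the norm of $\chi(x)g(x,y)/\cosh(Ay)$ in the Sobolev space $H^{d+1}(\mathbb R^{d+1})$. For $A$ large enough, direct differentiation shows that, for all $G$, all $b\in\Theta$ and $|\alpha|\leq4$,
$$
\|\partial^\alpha\ell_b/\ell_G\|_*\leq C,\qquad\|e_\alpha(1/\ell_G-1)\|_*\leq C\int|b|\,dG .
$$
Point evaluations are uniformly bounded on this Hilbert space. Therefore $|g|\leq C\|g\|_*\cosh(Ay)$ on the support of the data, and
$$
{\sf E}\sup_{\|g\|_*\leq1}|(P_n-P_{G_*})g|^2\leq\frac Cn\,P_{G_*}\cosh^2(Ay)\leq\frac Cn .
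$$
Together with (\ref{cs}) and (\ref{dec}), this gives
\begin{equation}\label{four}
\max_{|\alpha|=4}\sup_{b\in\Theta}|\partial^\alpha D_{\hat G_n}(b)|=O_P(r_n).
\end{equation}
At $b=0$, the same bounds allow us to replace the factor $1/\ell_{\hat G_n}$ in both terms of (\ref{dec}) by $1$, with error $O_P(r_n\varepsilon_n)$. Thus
\begin{equation}\label{three}
\partial^\alpha D_{\hat G_n}(0)=P_ne_\alpha-M_\alpha(\hat G_n)+O_P(r_n\varepsilon_n),\qquad1\leq|\alpha|\leq3 .
\end{equation}

C. {\em Elimination of the penalty.} For each large $n$, fix one sample drawn under $H_n$ for which the conclusion of part A holds and the left side of (\ref{four}) is at most a fixed multiple of $r_n$. Let $U_n$ be the function $D_{\hat G_n}-c_{\hat G_n}$ of that sample. It is a deterministic function. By (\ref{kkt}), $U_n\leq p_n$, with equality somewhere within distance $\eta\varepsilon_n$ of each point of $\varepsilon_nS$.

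From now on the sample is drawn under $G_n$. By (\ref{kkt}) and part A, $D_{\hat G_n}-c_{\hat G_n}\leq p_n$, and with probability tending to one equality holds somewhere within distance $\eta\varepsilon_n$ of each point of $\varepsilon_nV$. The difference
$$
\Gamma=U_n-(D_{\hat G_n}-c_{\hat G_n})
$$
is nonnegative at the first set of points and nonpositive at the second.

Apply Lemma \ref{geom} to the cubic Taylor polynomial of $z\mapsto\Gamma(\varepsilon_nz)$ at $0$. By (\ref{four}), we may take $\tau=O_P(r_n\varepsilon_n^4)$. It follows that $\partial^\alpha\Gamma(0)=O_P(r_n\varepsilon_n)$ for $|\alpha|\leq3$. By (\ref{three}) and (\ref{scale}),
\begin{equation}\label{track}
M_\alpha(\hat G_n)=P_ne_\alpha-\partial^\alpha U_n(0)+o_P(n^{-1/2}),\qquad1\leq|\alpha|\leq3 .
\end{equation}
So the penalty acts on these moments only through a deterministic shift.

D. {\em Counting dimensions.} The vector $M=(M_\alpha)_{1\leq|\alpha|\leq3}$ has $\binom{d+3}3-1=k_d(d+1)-1$ coordinates. By (\ref{track}) and Lyapunov's central limit theorem, there are deterministic vectors $u_n$ such that $\zeta_n=\sqrt n(M(\hat G_n)-u_n)$ converges in law to a normal vector $\zeta$ with covariance $({\sf E}_0e_\alpha e_{\alpha'})$. This matrix is nonsingular, by orthogonality of the Hermite polynomials and Assumption \ref{a2}(ii).

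Let $k$ be the largest integer below $k_d$. On measures with at most $k$ atoms, $M$ is a polynomial function of $k(d+1)-1$ parameters. Its coordinates are therefore algebraically dependent, so $\Pi(M(G))=0$ for all such $G$ and some nonzero polynomial $\Pi$. Let $\Pi_n$ be the polynomial $\Pi(u_n+\cdot/\sqrt n)$, rescaled so that its coefficient vector has norm one. Every subsequence has a further subsequence on which $\Pi_n\to\Pi_\infty\neq0$. Along it,
$$
\limsup{\sf P}(\Pi_n(\zeta_n)=0)\leq{\sf P}(\Pi_\infty(\zeta)=0)=0 .
$$
Hence the probability that $\hat G_n$ is supported on at most $k$ points tends to zero. \hfill$\Box$

\begin{rem}
For $d=1$ the bound $k_1=2$ equals the true order. The design $x\equiv1$ satisfies Assumption \ref{a2}(ii) and gives the model of Section 3. Theorems \ref{sparse} and \ref{rate} thus show that the conflict between accuracy and order selection requires $d\geq2$.
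\end{rem}

For the SCAD penalty, the accuracy hypothesis can be verified. With shape parameter $a$ and a threshold $\gamma_n$ common to all components, the penalty of Khalili and Chen (2007) satisfies $0\leq p_n\leq d(a+1)\gamma_n^2/(2n)$ in the normalization (\ref{crit}).

\begin{corollary}
Let Assumptions \ref{a2}(i) and (ii) hold with $d\geq2$. Use the weighted SCAD penalty, with $\gamma_n$ bounded by a power of $\log n$. Let $\varepsilon_n=(\log n)^{-\nu}$ with $\nu$ large enough. Then, under $G_n$, the best penalized fit with at most $m$ components has at least $\min(m,k_d)$ distinct components of positive proportion, with probability tending to one. It therefore overestimates the order for every $m\geq d+2$.
\end{corollary}
{\bf Proof}. For $|y|\leq C\sqrt{\log(1/u)}$, Taylor expansion determines $\ell_G$, up to any fixed power of $u$, from the moments of $G$ of degree $O(\log(1/u))$. Discretize these moments, and use the envelope $Ce^{C|y|}$ for larger $|y|$. This shows that the Hellinger bracketing entropy of the model is $\mathcal H(u)=O(\log^{d+1}(1/u))$.

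Theorem 1 of Wong and Shen (1995) provides universal constants $c_1,\ldots,c_4>0$ with the following property. If
$$
\int_{r^2/2^8}^{\sqrt2r}\mathcal H^{1/2}(u/c_3)\,du\leq c_4\sqrt n\,r^2,
$$
then, with probability at least $1-4e^{-c_2nr^2}$, every density at Hellinger distance at least $r$ from the truth has log-likelihood ratio below $-c_1nr^2$. A maximizer has log-likelihood ratio at least $-n\sup p_n$. So the hypotheses of Theorem \ref{nogo} hold for every choice of maximizer, with $\sqrt n\,r_n$ a power of $\log n$.

Finally, if the best fit with at most $m$ components has fewer than $m$ atoms, then moving it towards any $\delta_b$ is admissible. It then satisfies (\ref{kkt}) and is a maximizer, so Theorem \ref{nogo} applies to it. \hfill$\Box$

\section{Conclusion}

For univariate normal mixtures with known variance and bounded means, the loss of components under a weighted penalty can be turned into a consistent method of order selection. One concave criterion gives minimax accuracy, excludes overfitting at all of its stationary points, and, for a fixed truth and a large sample, is maximized by space alternating EM from almost every start. With two or more nondegenerate covariates, deterministic weighted penalties cannot combine nearly parametric accuracy with uniform protection against overfitting.

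The constants in Section 3 have not been optimized, and no bound on the number of sweeps is given. The positive results do not cover unknown variances, and the negative result does not cover penalties that depend on the data.

\section{Appendix: Real zeros of exponential sums}

For a list $b_0,\ldots,b_r$ of real numbers, let $\mathcal E(b_0,\ldots,b_r)$ be the span of the functions $y^ie^{by}$, where $b$ occurs in the list more than $i$ times. It has dimension $r+1$. The following facts are classical; see Karlin (1968). Zeros are counted with multiplicity.

\begin{proposition}\label{zeros}
(i) Let $\sigma$ be a nonzero signed measure on $\mathbb R$ with all exponential moments finite and at most $r$ sign changes. Then $\theta\mapsto\int e^{\theta y}d\sigma(y)$ has at most $r$ real zeros.

(ii) A nonzero element of $\mathcal E(b_0,\ldots,b_r)$ has at most $r$ real zeros.
\end{proposition}

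Since $\varphi(y-\theta)=\varphi(y)e^{\theta y}e^{-\theta^2/2}$, part (i) also applies to convolution with $\varphi$.

\begin{lemma}\label{factor}
Let $b_0,\ldots,b_r\in[-B,B]$, and let $z_1,\ldots,z_r$ be distinct real numbers. The elements of $\mathcal E(b_0,\ldots,b_r)$ that vanish at all $z_i$ are the multiples of one function $w(y)\prod_i(y-z_i)$, where $w>0$ and $|w'/w|\leq B$.
\end{lemma}
{\bf Proof}. Put $z_0=y$. For distinct exponents, the formula of Harish-Chandra and of Itzykson and Zuber (1980) reads
$$
\frac{\det(e^{b_iz_j})_{i,j=0}^r}{\prod_{i<j}(b_j-b_i)}=c_r\prod_{i<j}(z_j-z_i)\int\exp\Big(\sum_{i,j}b_iz_j|U_{ij}|^2\Big)dU ,
$$
where $c_r>0$ and $dU$ is Haar measure on the unitary group of order $r+1$. The left side is the determinant of the divided differences in $b$ of the functions $e^{bz_j}$. In this form the identity extends to repeated exponents, and the left side belongs to $\mathcal E(b_0,\ldots,b_r)$ as a function of $y$.

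The integral is a positive mixture of functions $e^{\beta y}$ with $\beta=\sum_ib_i|U_{i0}|^2\in[-B,B]$, and we take it as $w$. If two independent elements vanished at all $z_i$, some nonzero combination of them would have $r+1$ zeros, contrary to Proposition \ref{zeros}(ii). \hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{BB} Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
\bibitem{CK} Chen, J. and Khalili, A. (2008). Order selection in finite mixture models with a nonsmooth penalty. {\em J. Amer. Statist. Assoc.} 103.
\bibitem{CHP} Chr\'etien, S., Hero, A. and Perdry, H. (2009). Space alternating penalized Kullback proximal point algorithms for maximizing likelihood with nondifferentiable penalty. arXiv:0901.0017.
\bibitem{DC} De Castro, Y., Gadat, S., Marteau, C. and Maugis-Rabusseau, C. (2021). SuperMix: sparse regularization for mixtures. {\em Ann. Statist.} 49.
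\bibitem{DLR} Dempster, A., Laird, N. and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\em J. Roy. Statist. Soc. B} 39.
\bibitem{DDP} Denoyelle, Q., Duval, V. and Peyr\'e, G. (2017). Support recovery for sparse super-resolution of positive measures. {\em J. Fourier Anal. Appl.} 23.
\bibitem{Do} Donoho, D. (1988). One-sided inference about functionals of a density. {\em Ann. Statist.} 16.
\bibitem{Du} Duval, V. (2020). A characterization of the non-degenerate source condition in super-resolution. {\em Inf. Inference} 9.
\bibitem{FH} Fessler, J. and Hero, A. (1994). Space-alternating generalized expectation-maximization algorithm. {\em IEEE Trans. Signal Process.} 42.
\bibitem{GN} Gassiat, \'E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
\bibitem{HSW} Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
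\bibitem{HK} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. {\em Ann. Statist.} 46.
\bibitem{IZ} Itzykson, C. and Zuber, J.-B. (1980). The planar approximation II. {\em J. Math. Phys.} 21.
\bibitem{Ka} Karlin, S. (1968). {\em Total Positivity}. Stanford University Press.
\bibitem{Ke} Keribin, C. (2000). Consistent estimation of the order of mixture models. {\em Sankhy\=a A} 62.
\bibitem{KC} Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. {\em J. Amer. Statist. Assoc.} 102.
\bibitem{Li} Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.} 11.
\bibitem{MK} Manole, T. and Khalili, A. (2021). Estimating the number of components in finite mixture models via the Group-Sort-Fuse procedure. {\em Ann. Statist.} 49.
\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
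\bibitem{PP} Poon, C. and Peyr\'e, G. (2019). Multidimensional sparse super-resolution. {\em SIAM J. Math. Anal.} 51.
\bibitem{SRR} Schiebinger, G., Robeva, E. and Recht, B. (2018). Superresolution without separation. {\em Inf. Inference} 7.
\bibitem{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em Ann. Statist.} 23.
\bibitem{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.} 48.
\end{thebibliography}

\end{document}
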